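\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rk}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
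\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bGamma}{\bm{\Gamma}}

\title{\bf On error bounds in ill-posed linear regression:\\ an elementary proof with four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short, self-contained proof is given for the error bounds of Finocchio and Krivobokova on dimensionality reduction in ill-posed linear regression. The existing proof rests on a deep inequality for heavy-tailed sample covariance matrices. First, that inequality is derived from symmetrization, contraction and decoupling alone, by expanding a cube and bounding the best constant by a sublinear function of itself. Second, the error bounds are deduced from one identity for generalized inverses. Third, four moments are shown to suffice, where more than four were required. This also answers a question stated by Abdalla and Zhivotovskiy. All constants are explicit. One constant, described as absolute in the original statement, necessarily depends on the kurtosis of the features and is obtained with the optimal dependence.
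\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a regression $y=\bx^\top\bbeta+\epsilon$ in which some entries of $\bx\in\R^p$ are nearly collinear and others are unrelated to $y$. \citet{FK} replace $\bbeta$ by an identifiable parameter $\bbeta_s$, supported on the well-conditioned part of the relevant features, and study algorithms that estimate it by least squares on a data-driven subspace. Their main result is their Theorem~3, which joins their Theorems~1 and~2. It bounds the relative error by a population term plus a sample term. The sample term is governed by the effective rank of the features, has no logarithmic factor, and requires only $q>4$ moments.

Their argument is brief once two results are granted. One is a perturbation theorem of \citet{Wei}. The other is a bound of \citet{JMSW} on the error of the sample covariance matrix $\wh{\bSigma}$, and it contains nearly all the difficulty. A small example indicates which moments such a bound has to involve.

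\begin{example}[Toy Model]\label{ex:toy}
Fix $0<a\leq1/2$. Let $x_1$ be a symmetric random sign and let $x_2$ be independent of it, equal to $\pm a^{-1/2}$ with probability $a/2$ each and to zero otherwise. Put $\bx=(x_1,x_2)^\top$ and $y=x_1$. The covariance matrix of $\bx$ is the identity for every $a$, while $\wh\Sigma_{22}$ has variance $(a^{-1}-1)/n=\{\E(x_2^4)-1\}/n$. Thus fourth moments affect the sample error, even when they belong to an irrelevant feature.
\end{example}

We show that no higher moment is needed. Earlier bounds for sample covariance matrices under weak assumptions follow three main approaches.

The first approach uses matrix Khintchine or Bernstein inequalities, as in \citet{Rud}. It is short, but loses a logarithm of the dimension or of the effective rank.

The second approach follows the extreme eigenvalues with a moving barrier. In this way \citet{SV} remove the logarithm from the sample size, under tail conditions on projections of every rank.

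The third approach treats the large and the moderate values of $\bx_i^\top\bv$ separately, for each direction $\bv$. In the isotropic case, \citet{MP} obtain the optimal rate for $q>8$. \citet{Tik} reaches $q>4$ by combining chaining over nets of sparse vectors with a sparsification lemma and a coloring of a random graph on the sample. \citet{AZ} make these steps dimension-free and add a PAC-Bayesian analysis of the moderate values, for truncated features. \citet{JMSW} remove the truncation with further concentration and moment inequalities. This chain is the only earlier route to the required bound that we know.

In this work, we replace the whole chain by one observation. Let $\bW$ be the symmetrized sum of the matrices $\bx_i\bx_i^\top$. Apart from terms with repeated indices, $\bW^3$ is controlled by a product $\bW'\bW\bW''$ of independent copies. Given the outer factors, this product is a block of a sum of the same kind as $\bW$, built from a linear image of $\bx$. Linear images inherit the moment assumption, so the inequality we seek applies to them with its best constant $c_n$, which is trivially finite. The outcome is $c_n^3\lesssim c_n^2+1$, and hence $c_n$ is bounded.

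The individual devices are classical. Removing repeated indices from a noncommutative power by inclusion--exclusion appears in \citet{Pis}. Decoupling by a random partition appears in \citet{BT}, and \citet{Tik} uses it at order two. Bounding the sum of squares through the quantity being estimated is in the spirit of \citet{Rud}, and bootstrapping a best constant is common in analysis. Our deterministic step follows the reduction of \citet{FK} and uses the decomposition of \citet{Wed}. What we have not found elsewhere is the application of the covariance inequality to the middle factor of its own decoupled cube.

\section{Main Results}\label{sec:main}
The framework of this section is that of \citet{FK}, and Theorems~\ref{thm:pop}--\ref{thm:main} are numbered as in that paper. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mR(\bA)$ for the range, $\bA^\dagger$ for the Moore--Penrose inverse and $\kappa_2(\bA)=\|\bA\|\|\bA^\dagger\|$.

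\begin{assumption}[2 moments]\label{ass:2}
The pair $(\bx,y)\in\R^p\times\R$ is centered and square integrable, with $\bSigma=\E(\bx\bx^\top)$, $\bsigma=\E(\bx y)\neq\bzero$ and $\sigma_y^2=\E(y^2)$.
\end{assumption}

Linearity of $\E(y|\bx)$ plays no role in the bounds. If $\bSigma\bv=\bzero$, then $\bx^\top\bv=0$ almost surely and so $\bsigma^\top\bv=0$. Hence $\bsigma\in\mR(\bSigma)$, and the same holds for projected and for empirical moments.

\subsection{On Identifiable Parameters}
The irrelevant subspace is the largest subspace of $\mR(\bSigma)$ such that the projection of $\bx$ on it is uncorrelated with $y$ and with the remaining part $\bx_y$ of $\bx$. Let $(\bSigma_y,\bsigma_y)$ be the moments of $(\bx_y,y)$. The two parts of $\bx$ are uncorrelated, so $\bSigma\succeq\bSigma_y$.

Let $\mB_s$ be the sum of the eigenspaces of $\bSigma_y$ for its $s$ largest distinct positive eigenvalues. Let $\bx_s$ be the projection of $\bx_y$ on $\mB_s$, and let $(\bSigma_s,\bsigma_s)$ be the moments of $(\bx_s,y)$, so that $\mR(\bSigma_s)=\mB_s$. The target is $\bbeta_s=\bSigma_s^\dagger\bsigma_s$, assumed nonzero. It is called $\tau$-identifiable when $s$ is the last index with $\kappa_2(\bSigma_s)<\tau^2$. The results below hold for any $s$.

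\subsection{Reduction Algorithms}
A reduction algorithm $\alg$ assigns to each pair $(\bA,\bb)$, with $\bA\succeq0$ and $\bb\in\mR(\bA)$, nested subspaces $\mB_\alg^{(t)}(\bA,\bb)\subseteq\R^p$ of dimension at most $t$, for $0\leq t\leq p$. A subspace with orthogonal projection $\bU$ yields the coefficients $(\bU\bA\bU)^\dagger\bU\bb$, which must equal $\bA^\dagger\bb$ for $t=p$. The distance of a second pair from $(\bA,\bb)$ is measured by
\[
\eps(\wt{\bA},\wt{\bb},\bA,\bb)=\frac{\|\wt{\bA}-\bA\|}{\|\bA\|}\vee\frac{\|\wt{\bb}-\bb\|}{\|\bb\|}.
\]

\begin{definition}\label{def:stable}
Let $\bU$ project on a subspace selected by $\alg(\bA,\bb)$, with $\bU\bb\neq\bzero$. Then $\alg(\bA,\bb)$ is \emph{stable}, with constant $C_\alg\geq1$, if $\|\wt{\bU}-\bU\|\leq C_\alg\,\eps(\wt{\bA},\wt{\bb},\bA,\bb)$ whenever $\wt{\bU}$ projects on a subspace of the same dimension selected by $\alg(\wt{\bA},\wt{\bb})$. In that case,
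\[
M_\alg(\bA,\bb)=2\,\kappa_2(\bU\bA\bU)\,(4C_\alg+1)\left\{\frac{\|\bA\|}{\|\bU\bA\bU\|}\vee\frac{\|\bb\|}{\|\bU\bb\|}\right\}.
\]
\end{definition}

\subsubsection{Population Error}
\begin{definition}
An algorithm is \emph{adaptive} if $\alg(\bSigma,\bsigma)$ and $\alg(\bSigma_y,\bsigma_y)$ return the same subspaces and coefficients. It is \emph{parsimonious} if $\mB_\alg^*=\mB_\alg^{(p)}(\bSigma_s,\bsigma_s)$ lies in $\mB_s$. It is \emph{statistically interpretable} if it has both properties and $\alg(\bSigma_s,\bsigma_s)$ is stable at $\mB_\alg^*$.
\end{definition}

\begin{theorem}\label{thm:pop}
Under Assumption~\ref{ass:2}, let $\alg$ be statistically interpretable and let $\bbeta_\alg$ be computed by $\alg(\bSigma,\bsigma)$ on a subspace of dimension $\dim(\mB_\alg^*)$. If $\eps^*=\eps(\bSigma_y,\bsigma_y,\bSigma_s,\bsigma_s)$ satisfies $M_\alg(\bSigma_s,\bsigma_s)\,\eps^*<1$, then
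\[
\frac{\|\bbeta_\alg-\bbeta_s\|}{\|\bbeta_s\|}\leq\frac52\,M_\alg(\bSigma_s,\bsigma_s)\,\eps^*.
\]
\end{theorem}

This theorem and the next two are proved in Appendix~\ref{app:proofs}.

\subsubsection{Sample Error}
From i.i.d.\ copies $(\bx_i,y_i)_{i\leq n}$ of $(\bx,y)$, form $\wh{\bSigma}=n^{-1}\sum_i\bx_i\bx_i^\top$, $\wh{\bsigma}=n^{-1}\sum_i\bx_iy_i$ and $\wh\eps=\eps(\wh{\bSigma},\wh{\bsigma},\bSigma,\bsigma)$. Let $\bbeta_\alg$ and $\wh{\bbeta}_\alg$ be computed by $\alg(\bSigma,\bsigma)$ and $\alg(\wh{\bSigma},\wh{\bsigma})$ on subspaces of equal dimension, with projections $\bU$ and $\wh{\bU}$.

\begin{assumption}[$q\geq4$ moments]\label{ass:4}
In addition to Assumption~\ref{ass:2}, there are $q\geq4$ and finite constants $L_y,L_\bx$, taken as small as possible, such that
\[
\{\E|y|^q\}^{1/q}\leq L_y\sigma_y,\qquad \{\E|\bx^\top\bv|^q\}^{1/q}\leq L_\bx(\bv^\top\bSigma\bv)^{1/2}\quad\text{for all }\bv\in\R^p.
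\]
\end{assumption}

Let $L$ be the value of $L_\bx$ for the exponent four, so that $1\leq L\leq L_\bx$. The effective rank, its uniform version and the rate are
\[
\rho_\bx=\frac{\Tr(\bSigma)}{\|\bSigma\|},\qquad \rho_{\bx,n}=\frac{\{\E\max_{i\leq n}\|\bx_i\|^q\}^{2/q}}{\|\bSigma\|},\qquad \delta_n=\sqrt{\frac{\rho_\bx}{n}}+\frac{\rho_{\bx,n}}{n}.
\]

\begin{theorem}\label{thm:sam}
Under Assumption~\ref{ass:4}, let $\alg(\bSigma,\bsigma)$ be stable. Put $C=600L^2$ and $K=\max\{C,\,L_yL_\bx\sigma_y\|\bSigma\|^{1/2}/\|\bsigma\|\}$. If $KM_\alg(\bSigma,\bsigma)\delta_n<\nu_n<1/2$, then
\[
\P(\wh\eps\leq K\delta_n/\nu_n)\geq1-2\nu_n^2\geq1-2\nu_n.
\]
On this event, and with the ranks compatible in the sense that
\begin{equation}\label{eq:rank}
\rank(\wh{\bU}\wh{\bSigma}\wh{\bU})\leq\rank(\bU\bSigma\bU),
\end{equation}
one has
\[
\frac{\|\wh{\bbeta}_\alg-\bbeta_\alg\|}{\|\bbeta_\alg\|}\leq\frac52\,M_\alg(\bSigma,\bsigma)\,\wh\eps.
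\]
\end{theorem}

The main theorem joins the two errors.

\begin{theorem}\label{thm:main}
Suppose that the hypotheses of Theorem~\ref{thm:pop} and Assumption~\ref{ass:4} hold, that $\alg(\bSigma,\bsigma)$ is stable, and that $K,\nu_n$ are as in Theorem~\ref{thm:sam}. Then \eqref{eq:rank} is automatic. On the event $\{\wh\eps\leq K\delta_n/\nu_n\}$, which has probability at least $1-2\nu_n^2$,
\[
\frac{\|\wh{\bbeta}_\alg-\bbeta_s\|}{\|\bbeta_s\|}\leq\frac52\,M_\alg(\bSigma_s,\bsigma_s)\,\eps^*+\frac{35}{4}\,M_\alg(\bSigma,\bsigma)\,\wh\eps.
\]
\end{theorem}

These statements improve on those of \citet{FK} by allowing $q=4$, by dropping the requirement $\delta_n\to0$, and by reducing the failure probability from $2\nu_n$ to $2\nu_n^2$. They also make two points explicit.

First, $C$ is called absolute in the original statement. It is taken from \citet{JMSW}, whose constant depends on $L_\bx$ and $q$ (Theorem~3.1 of the preprint, quoted as Theorem~6 by \citealp{FK}). Section~\ref{sec:toy} shows that the probability bound is false for any absolute $C$, and that the order $L^2$ is optimal.

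Second, the proof of Theorem~5 in \citet{FK} takes both ranks in \eqref{eq:rank} to equal the common dimension of the subspaces. Condition \eqref{eq:rank} is weaker, and holds whenever $\bSigma$ is positive definite on $\mR(\bU)$. Section~\ref{sec:deg} shows that Theorem~\ref{thm:sam} needs it. It adds no hypothesis to Theorem~\ref{thm:main}.

The rate $\delta_n$ comes from the following inequality, which we prove in Appendix~\ref{app:aux}. Call a random vector $\bxi\in\R^d$ and a deterministic matrix $\bGamma\succeq0$ an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
\E\{(\bxi^\top\bv)^4\}\leq(\bv^\top\bGamma\bv)^2\quad\text{for all }\bv\in\R^d.
\end{equation}
Under Assumption~\ref{ass:4}, the pair $(\bx,L^2\bSigma)$ is admissible.

\begin{theorem}\label{thm:cov}
Let $(\bxi,\bGamma)$ be admissible, let $\bxi_1,\ldots,\bxi_n$ be i.i.d.\ copies of $\bxi$ with $n\geq1$, and put
\[
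\gamma=\{n\|\bGamma\|\Tr(\bGamma)\}^{1/2},\qquad m=\Big\{\E\max_{i\leq n}\|\bxi_i\|^4\Big\}^{1/2}.
\]
Then
\[
\bigg\{\E\Big\|\sum_{i=1}^n\big(\bxi_i\bxi_i^\top-\E\,\bxi\bxi^\top\big)\Big\|^2\bigg\}^{1/2}\leq600\,(\gamma\vee m).
\]
\end{theorem}

\section{Applications and Examples}\label{sec:appl}
Nothing in this section is used in the proofs.

\subsection{Truncated Features}\label{sec:trunc}
Under Assumption~\ref{ass:4} with $q=4$, let $\bxi=\bx\,\mathbf 1\{\|\bx\|^4\leq n\|\bSigma\|\Tr(\bSigma)\}$. The pair $(\bxi,L^2\bSigma)$ is admissible and has $m\leq\gamma$, so Theorem~\ref{thm:cov} gives
\[
\E\Big\|\frac1n\sum_{i=1}^n\bxi_i\bxi_i^\top-\E\,\bxi\bxi^\top\Big\|\leq600L^2\|\bSigma\|\sqrt{\frac{\rho_\bx}{n}}.
\]
Theorem~2 of \citet{AZ} gives this rate for $q>4$, with a constant that diverges as $q\downarrow4$. Their Remark~1 records the case $q=4$ as open, even for isotropic vectors.

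\subsection{Toy Model}\label{sec:toy}
In Example~\ref{ex:toy} one has $\bSigma=\bI_2$, $\bsigma=\be_1$ and $L_y=\sigma_y=1$. For any fixed $q\geq4$, Minkowski's inequality gives $L_\bx\leq\sqrt2\,a^{1/q-1/2}$, and $a^{-1/2}\leq L^2\leq2a^{-1/2}$. The features are bounded, so $\sqrt n\,\delta_n\to\sqrt2$. Partial least squares with one component selects $\spa\{\bb\}$ and is stable with constant one. Whatever the value of $C$, the choice $\nu_n=1/4$ is therefore allowed for large $n$.

Now $\wh\eps\geq|\wh\Sigma_{22}-1|$, and $x_2^2$ has variance at least $1/(2a)$. With $N$ standard normal, the central limit theorem yields
\[
\limsup_{n\to\infty}\P(\wh\eps\leq4K\delta_n)\leq\P(|N|\leq8K\sqrt a)\leq8K\sqrt a.
\]
The lower bound $1-2\nu_n=1/2$ thus forces $K\geq1/(16\sqrt a)$. Here $K=C\vee L_\bx$ and $L_\bx\sqrt a\to0$ as $a\to0$. For small $a$ it follows that $C\geq1/(16\sqrt a)\geq L^2/32$, which is unbounded.

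\subsection{Degenerate Features}\label{sec:deg}
Let $\bx=(x_1,x_2,0)^\top$ with $x_1,x_2$ independent standard normal, and let $y=x_1+x_2$. The algorithm that selects
\[
\spa\{\be_1\}\subset\spa\{\be_1,\be_3+A_{12}\be_2\}\subset\R^3
\]
is stable at $(\bSigma,\bsigma)$ with constant one. In dimension two it returns $\bbeta_\alg=\be_1$ and, almost surely for $n\geq2$, $\wh{\bbeta}_\alg=(1,1,1/\wh\Sigma_{12})^\top$. The error diverges although $\wh\eps\to0$. The left and right sides of \eqref{eq:rank} are two and one, so equality of dimensions cannot replace that condition.

\section{Discussion}
The error bounds of \citet{FK} follow from an identity for generalized inverses and an identity for the cube of a sum. The probabilistic part uses no nets, chaining, truncation or exponential inequalities. Its essential input is that condition \eqref{eq:adm} survives every linear map, including maps built from an independent sample.

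Theorem~\ref{thm:cov} is a second-moment bound, which is all that the regression problem requires. We do not claim the results of \citet{Tik} for $2<q<4$, nor his deviation probability, nor the bounds over sparse subsamples in \citet{AZ}. The constant $600$ has not been optimized.

\appendix
\section{Perturbation of Reduced Least-Squares Problems}\label{app:ls}

\begin{lemma}\label{lem:pert}
Let $\alg(\bA,\bb)$ be stable, let $\bU,\wt{\bU}$ be as in Definition~\ref{def:stable}, and write $\eps=\eps(\wt{\bA},\wt{\bb},\bA,\bb)$ and $M=M_\alg(\bA,\bb)$. Put $\bG=\bU\bA\bU$, $\bg=\bU\bb$ and $\bzeta=\bG^\dagger\bg$, and define $\wt{\bG},\wt{\bg},\wt{\bzeta}$ likewise. If $M\eps<1$ and $\rank(\wt{\bG})\leq\rank(\bG)$, then the two ranks agree and
\[
\|\wt{\bzeta}-\bzeta\|\leq\tfrac52M\eps\,\|\bzeta\|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Since $\bg\in\mR(\bU\bA^{1/2})=\mR(\bG)$, we have $\bG\bzeta=\bg$. Let $\lambda=1/\|\bG^\dagger\|$ and $\theta=M\eps/2<1/2$. Write
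\begin{align*}
\wt{\bG}-\bG&=\wt{\bU}(\wt{\bA}-\bA)\wt{\bU}+(\wt{\bU}-\bU)\bA\wt{\bU}+\bU\bA(\wt{\bU}-\bU),\\
\wt{\bg}-\bg&=\wt{\bU}(\wt{\bb}-\bb)+(\wt{\bU}-\bU)\bb.
\end{align*}
The definition of $M$ and the bound $\|\bg\|\leq\|\bG\|\|\bzeta\|$ give
\[
\|\wt{\bG}-\bG\|\leq(2C_\alg+1)\eps\|\bA\|\leq\theta\lambda,\qquad
\|\wt{\bg}-\bg\|\leq(C_\alg+1)\eps\|\bb\|\leq\theta\lambda\|\bzeta\|.
\]
By Weyl's inequality, $\wt{\bG}$ has at least $\rank(\bG)$ eigenvalues above $\lambda/2$. Hence the ranks agree and $\|\wt{\bG}^\dagger\|\leq2/\lambda$. We conclude with the decomposition of \citet{Wed},
\[
\wt{\bzeta}-\bzeta=\wt{\bG}^\dagger\big\{(\wt{\bg}-\bg)-(\wt{\bG}-\bG)\bzeta\big\}+(\bI-\wt{\bG}^\dagger\wt{\bG})(\wt{\bG}-\bG)\bG^\dagger\bzeta.
\]
It holds because the two terms equal $\wt{\bzeta}-\wt{\bG}^\dagger\wt{\bG}\bzeta$ and $\wt{\bG}^\dagger\wt{\bG}\bzeta-\bzeta$. Their norms are at most $4\theta\|\bzeta\|$ and $\theta\|\bzeta\|$.
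\end{proof}

\section{Auxiliary Results}\label{app:aux}
Throughout, $\eta_1,\ldots,\eta_n$ are independent symmetric signs, independent of all other variables. We use two textbook facts \citep[Lemma~6.3 and Theorem~4.4]{LT}. \emph{Symmetrization} states that, for $k\in\{1,2\}$ and independent random matrices $\bV_i$ with $k$ moments,
\[
\E\Big\|\sum_i(\bV_i-\E\bV_i)\Big\|^k\leq2^k\,\E\Big\|\sum_i\eta_i\bV_i\Big\|^k.
\]
\emph{Contraction} states that, for fixed matrices $\bV_i$ and real numbers $a_i$,
\[
\E\Big\|\sum_i\eta_ia_i\bV_i\Big\|\leq\max_i|a_i|\cdot\E\Big\|\sum_i\eta_i\bV_i\Big\|.
\]
The first follows from Jensen's inequality with an independent copy. The second holds because a convex function on a cube is maximal at a vertex.

\subsection{Random Vectors}
The first bound below is a standard computation; compare Lemma~2.3 of \citet{WM}.

\begin{lemma}\label{lem:mom}
Let $(\bxi,\bGamma)$ be admissible and let $\bxi_1,\bxi_2,\bxi_3$ be independent copies of $\bxi$. Then
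\[
\E\big(\|\bxi\|^2\bxi\bxi^\top\big)\preceq\Tr(\bGamma)\,\bGamma,\qquad
\E\big\{(\bxi_1^\top\bxi_2)^2(\bxi_2^\top\bxi_3)^2(\bxi_3^\top\bxi_1)^2\big\}\leq\{\Tr(\bGamma^2)\}^3.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
For all $\bA,\bB\succeq0$,
\begin{equation}\label{eq:AB}
\E\{(\bxi^\top\bA\bxi)(\bxi^\top\bB\bxi)\}\leq\Tr(\bGamma\bA)\Tr(\bGamma\bB).
\end{equation}
Indeed, both sides are additive in $\bA$ and in $\bB$, and the case $\bA=\bu\bu^\top$, $\bB=\bv\bv^\top$ is the Cauchy--Schwarz inequality with \eqref{eq:adm}. Taking $\bA=\bI$ and $\bB=\bv\bv^\top$ proves the first claim. For the second, apply \eqref{eq:AB} to $\bxi_3$, then to $\bxi_2$, then to $\bxi_1$. This bounds the expectation by
\[
\E\big\{(\bxi_1^\top\bxi_2)^2(\bxi_2^\top\bGamma\bxi_2)(\bxi_1^\top\bGamma\bxi_1)\big\}\leq\Tr(\bGamma^2)\,\E\{(\bxi_1^\top\bGamma\bxi_1)^2\}\leq\{\Tr(\bGamma^2)\}^3.\qedhere
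\]
\end{proof}

\subsection{The Cube of a Sum}
\begin{lemma}\label{lem:cube}
Let $\bZ_1,\ldots,\bZ_n$ be independent, centered, square-integrable symmetric matrices. Put $\bW=\sum_i\bZ_i$ and $\bD=\sum_i\bZ_i^2$. Let $\bW',\bW''$ be the sums of two further independent copies of the sequence. Then
\[
(\E\|\bW\|^2)^{1/2}\leq2\,(\E\|\bD\|)^{1/2}+3\,(\E\|\bW'\bW\bW''\|)^{1/3}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $\bQ$ be the sum of $\bZ_i\bZ_j\bZ_k$ over ordered triples of distinct indices. By inclusion--exclusion,
\[
\bW^3=\bQ+\bD\bW+\bW\bD+\sum_i\bZ_i\bW\bZ_i-2\sum_i\bZ_i^3.
\]
Put $t=\|\bW\|$ and $u=\|\bD\|^{1/2}$, and note that $\|\bZ_i\|\leq u$. Since $\pm\bZ_i\bW\bZ_i\preceq t\bZ_i^2$ and $\pm\bZ_i^3\preceq u\bZ_i^2$, we get $t^3\leq\|\bQ\|+3u^2t+2u^3$. This reads $(t-2u)(t+u)^2\leq\|\bQ\|$, so
\begin{equation}\label{eq:cube}
\|\bW\|\leq2\|\bD\|^{1/2}+\|\bQ\|^{1/3}.
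\end{equation}

Assign each index independently and uniformly to one of three sets $I_1,I_2,I_3$, and write $\bW_I=\sum_{i\in I}\bZ_i$. The average of $\bW_{I_1}\bW_{I_2}\bW_{I_3}$ over the assignments is $\bQ/27$. For a fixed assignment, this product has the law of $\bW'_{I_1}\bW_{I_2}\bW''_{I_3}$. The latter is the conditional expectation of $\bW'\bW\bW''$ given $(\bZ'_i)_{i\in I_1}$, $(\bZ_i)_{i\in I_2}$ and $(\bZ''_i)_{i\in I_3}$. Jensen's inequality therefore gives
\[
\E\|\bQ\|\leq27\,\E\|\bW'\bW\bW''\|.
\]
Take $L^2$-norms in \eqref{eq:cube} and use $\E(\|\bQ\|^{2/3})\leq(\E\|\bQ\|)^{2/3}$.
\end{proof}

\subsection{Sample Covariance Matrices}
\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Fix $n$. Use the notation of Lemma~\ref{lem:cube} with $\bZ_i=\eta_i\bxi_i\bxi_i^\top$, and put $w=(\E\|\bW\|^2)^{1/2}$. Let $c_n$ be the supremum of $w$ over all admissible pairs, in all finite dimensions, with $\gamma\vee m=1$. The triangle inequality gives $w\leq nm$, so $c_n\leq n$ is finite. Replacing $(\bxi,\bGamma)$ by $(t\bxi,t^2\bGamma)$ multiplies each of $w,\gamma,m$ by $t^2$. Hence
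\begin{equation}\label{eq:best}
w\leq c_n(\gamma\vee m)\quad\text{for every admissible pair.}
\end{equation}
By symmetrization it suffices to prove $c_n\leq300$. Fix a pair with $\gamma\vee m=1$.

\smallskip
\emph{Step 1: the sum of squares.} Here $\bD=\sum_i\|\bxi_i\|^2\bxi_i\bxi_i^\top$, and Lemma~\ref{lem:mom} gives $\E(\bW^2)=\E\bD\preceq\gamma^2\bI\preceq\bI$. Apply symmetrization, contraction given the $\bxi_i$, and Cauchy--Schwarz:
\begin{equation}\label{eq:D}
\E\|\bD\|\leq1+2\,\E\Big\|\sum_i\|\bxi_i\|^2\bZ_i\Big\|\leq1+2\,\E\Big(\max_i\|\bxi_i\|^2\,\|\bW\|\Big)\leq1+2w.
\end{equation}

\smallskip
\emph{Step 2: the middle factor.} Let $\mF$ be generated by the two copies $(\eta_i',\bxi_i')_{i\leq n}$ and $(\eta_i'',\bxi_i'')_{i\leq n}$, and let
\[
\bT=\begin{pmatrix}\bW'\\ \bW''\end{pmatrix}\in\R^{2d\times d},\qquad\text{so that}\qquad\bT^\top\bT=(\bW')^2+(\bW'')^2.
\]
The matrix $\bW'\bW\bW''$ is a block of $\bT\bW\bT^\top=\sum_i\eta_i(\bT\bxi_i)(\bT\bxi_i)^\top$. For each fixed value of $\bT$, the pair $(\bT\bxi,\bT\bGamma\bT^\top)$ is admissible, by \eqref{eq:adm} applied to $\bT^\top\bv$. Since $(\eta_i,\bxi_i)_{i\leq n}$ is independent of $\mF$, we may use \eqref{eq:best} conditionally on $\mF$. This gives
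\begin{equation}\label{eq:middle}
\E\|\bW'\bW\bW''\|\leq c_n\,(\E\gamma_\bT+\E m_\bT),
\end{equation}
where
\[
\gamma_\bT^2=n\|\bT\bGamma\bT^\top\|\Tr(\bGamma\bT^\top\bT),\qquad m_\bT^2=\E\Big(\max_i\|\bT\bxi_i\|^4\,\Big|\,\mF\Big).
\]
We have $\E\|\bT\|^2\leq2w^2$ and $\E(\bT^\top\bT)\preceq2\bI$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gammaT}
\E\gamma_\bT\leq\{n\|\bGamma\|\cdot2w^2\cdot2\Tr(\bGamma)\}^{1/2}=2w\gamma\leq2w.
\end{equation}

\smallskip
\emph{Step 3: the transformed maximum.} With $\bD'=\sum_j(\bZ_j')^2$, expand
\[
\|\bW'\bxi_i\|^2=\bxi_i^\top\bD'\bxi_i+h_i,\qquad
h_i=2\sum_{j<k}\eta_j'\eta_k'\,\langle\bxi_i,\bxi_j'\rangle\langle\bxi_j',\bxi_k'\rangle\langle\bxi_k',\bxi_i\rangle.
\]
The products $\eta_j'\eta_k'$, $j<k$, are orthonormal. Lemma~\ref{lem:mom} and the bound $n\Tr(\bGamma^2)\leq\gamma^2\leq1$ give
\[
\E\sum_ih_i^2\leq4n\binom n2\{\Tr(\bGamma^2)\}^3\leq2.
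\]
Moreover,
\[
\max_i\|\bW'\bxi_i\|^2\leq\|\bD'\|\max_i\|\bxi_i\|^2+\Big(\sum_ih_i^2\Big)^{1/2}.
\]
Given $\mF$, the right side has $L^2$-norm at most $m\|\bD'\|+\{\E(\sum_ih_i^2\,|\,\mF)\}^{1/2}$. By \eqref{eq:D} and Jensen's inequality, this quantity has mean at most $1+2w+\sqrt2$. The same holds for $\bW''$, and $\|\bT\bxi_i\|^2=\|\bW'\bxi_i\|^2+\|\bW''\bxi_i\|^2$. Therefore
\begin{equation}\label{eq:mT}
\E m_\bT\leq2(1+2w+\sqrt2)\leq4w+5.
\end{equation}

\smallskip
\emph{Step 4: solving for the constant.} Insert \eqref{eq:D}--\eqref{eq:mT} in Lemma~\ref{lem:cube} to obtain
\[
w\leq2(2w+1)^{1/2}+3\{c_n(6w+5)\}^{1/3}.
\]
Use $w\leq c_n$ on the right and take the supremum on the left:
\[
c_n\leq f(c_n),\qquad f(c)=2(2c+1)^{1/2}+3(6c^2+5c)^{1/3}.
\]
The ratio $f(c)/c$ is decreasing on $(0,\infty)$, and $f(300)<2\cdot25+3\cdot82<300$. Since $c_n$ is finite, $c_n\leq300$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

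\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Let $\bU^*$ project on $\mB_\alg^*$, let $\bU$ be the projection defining $\bbeta_\alg$, and let $r$ be their common rank. Parsimony gives $\mB_\alg^*\subseteq\mR(\bSigma_s)$, so
\[
\rank(\bU^*\bSigma_s\bU^*)=r\geq\rank(\bU\bSigma_y\bU).
\]
Apply Lemma~\ref{lem:pert} to $(\bSigma_s,\bsigma_s)$ and its perturbation $(\bSigma_y,\bsigma_y)$. Here $\bzeta=\bbeta_s$ because $\mB_\alg^*$ is the last subspace selected, and $\wt{\bzeta}=\bbeta_\alg$ by adaptivity. The lemma gives the stated bound, and also
\begin{equation}\label{eq:full}
\rank(\bU\bSigma_y\bU)=r.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sam}]
For the admissible pair $(\bx,L^2\bSigma)$ one has $\gamma=L^2\|\bSigma\|\sqrt{n\rho_\bx}$ and, since $q\geq4$, $m\leq\|\bSigma\|\rho_{\bx,n}$. Theorem~\ref{thm:cov} gives
\[
\E\|\wh{\bSigma}-\bSigma\|^2\leq(K\delta_n\|\bSigma\|)^2.
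\]
By \eqref{eq:AB}, $\E\|\bx\|^4\leq L^4\{\Tr(\bSigma)\}^2$. Independence and Cauchy--Schwarz then give
\[
\E\|\wh{\bsigma}-\bsigma\|^2\leq\frac{\E(y^2\|\bx\|^2)}{n}\leq\frac{L_y^2\sigma_y^2L^2\Tr(\bSigma)}{n}\leq(K\delta_n\|\bsigma\|)^2.
\]
Thus $\E(\wh\eps^{\,2})\leq2K^2\delta_n^2$, and Markov's inequality proves the probability bound. On the event $\{\wh\eps\leq K\delta_n/\nu_n\}$ we have $M_\alg(\bSigma,\bsigma)\,\wh\eps<1$. In view of \eqref{eq:rank}, Lemma~\ref{lem:pert} applies to $(\bSigma,\bsigma)$ and its perturbation $(\wh{\bSigma},\wh{\bsigma})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $\bSigma\succeq\bSigma_y$ and \eqref{eq:full} we get $\rank(\bU\bSigma\bU)=r=\rank(\wh{\bU})$, which implies \eqref{eq:rank}. Theorem~\ref{thm:pop} gives $\|\bbeta_\alg\|\leq\frac72\|\bbeta_s\|$. On the event of Theorem~\ref{thm:sam},
\begin{align*}
\|\wh{\bbeta}_\alg-\bbeta_s\|&\leq\|\bbeta_\alg-\bbeta_s\|+\tfrac52M_\alg(\bSigma,\bsigma)\,\wh\eps\,\|\bbeta_\alg\|\\
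&\leq\Big\{\tfrac52M_\alg(\bSigma_s,\bsigma_s)\,\eps^*+\tfrac{35}{4}M_\alg(\bSigma,\bsigma)\,\wh\eps\Big\}\|\bbeta_s\|.\qedhere
\end{align*}
\end{proof}

\end{document}
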